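\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}[1]{\mathscr{#1}}
\newcommand{\EG}{E_{\s{G}}}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{Causal isotonic inference without rate conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal isotonic regression uses monotonicity to dispense with a bandwidth. Its confidence intervals, like other doubly-robust intervals, still require the nuisance estimators to converge quickly, and this cannot be confirmed from data. We show that monotonicity can remove this requirement too. Suppose that the outcome regression increases with the exposure, and that each covariate moves this regression and the hazard of the exposure in fixed but unknown directions. We construct a confidence band for the dose-response curve that has finite-sample coverage with no assumption on smoothness, positivity, the covariate distribution or rates of convergence. It has no tuning parameters, and uses the exposure and covariates only through their ranks. If the design is regular and the nuisance functions happen to be Lipschitz in an unknown set of $s$ covariates, its width is of order $n^{-\min\{1/3,\,4/(s+7),\,2/s\}}$ up to logarithms. For $s\le4$ the width is of order $(\log n/n)^{1/3}$, as in a randomized trial. For no $s$ can the exponent be improved, even by a band that is told which covariates matter and need only be valid under these regularity conditions. We also show that such adaptation is impossible if the order restrictions on the covariates are replaced by Lipschitz restrictions.
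\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

An estimator of a causal dose-response curve has two biases. One comes from pooling nearby exposure levels, and the other from imperfect adjustment for confounders. \citet{wgc} showed that the first causes no difficulty when the curve is monotone. Their estimator, the isotonic regression of the doubly-robust pseudo-outcomes of \citet{kmms}, needs no bandwidth and has a centered limit law at rate $n^{-1/3}$. They viewed valid inference as a main benefit of monotonicity, and named uniform inference as an open problem.

The second bias is removed in their work by assumption: the product of the errors of two nuisance estimators must be $o_P(n^{-1/3})$. Later intervals and bands rest on assumptions of the same kind \citep{cjn,doss,tw}. Higher-order estimators relax the requirement, but still take the smoothness of the nuisance functions as given \citep{bk,zlz}. Such assumptions can sometimes be refuted by data \citep{lmr}, but they cannot be confirmed. If the nuisance functions are unrestricted, uniformly valid intervals do not shrink \citep{rr}. If they are restricted to a smoothness class, finite-sample intervals are available \citep{ak}, but the analyst must choose the class in advance and typically pays for its full size \citep{low}. Selecting covariates from the data creates a similar difficulty \citep{lp}.

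We ask whether monotonicity can do for the second bias what it does for the first. In regression without confounding, shape constraints permit confidence sets that are both uniformly valid and adaptive \citep{dumbgen,clx}. In causal inference, monotonicity in covariates has been used to bound unidentified effects and to sign confounding bias \citep{mp,vr}. The closest idea to ours is that of \citet{hsbs}, who compare ordered pairs of units to obtain a finite-sample test of conditional independence. Comparing ordered units gives an error of known sign, but that error is of first order in the distance between them. The main task below is to keep the sign while obtaining the second-order error of a doubly-robust estimator.

\subsection{Parameter of interest and statistical model}

We observe $n\ge2$ independent copies of $O=(Y,A,W)\sim P_0$. The outcome $Y$ lies in $[0,1]$, the exposure $A$ in an interval $\s{A}$, and the covariate vector $W$ in $\s{W}\subseteq\mathbb{R}^p$. Let $\mu_0:\s{A}\times\s{W}\to[0,1]$ satisfy $E_0(Y\mid A,W)=\mu_0(A,W)$ almost surely. The target is
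\[\theta_0(a):=E_0[\mu_0(a,W)].\]
Under consistency and no unmeasured confounding, we may take $\mu_0(a,w)$ to be the mean of the potential outcome $Y(a)$ given $W=w$, so that $\theta_0$ is the causal dose-response curve. Without positivity, $P_0$ need not determine $\mu_0$. Our coverage result holds for every choice of $\mu_0$ that satisfies (A1) below.

Let $S_0(a\mid w):=P_0(A>a\mid W=w)$. For $\sigma\in\{-1,1\}^p$, write $w\preceq_\sigma w'$ if $\sigma_k(w_k'-w_k)\ge0$ for all $k$. The model $\s{M}$ requires that, for some unknown directions $\tau,\sigma\in\{-1,1\}^p$:
\begin{description}[style=multiline,leftmargin=1.1cm]
\item[(A1)] $\mu_0(a,w)\le\mu_0(a',w')$ whenever $a\le a'$ and $w\preceq_\tau w'$;
\item[(A2)] $S_0(a'\mid w)S_0(a\mid w')\le S_0(a\mid w)S_0(a'\mid w')$ whenever $a\le a'$ in $\mathbb{R}$ and $w\preceq_\sigma w'$.
\end{description}
Condition (A2) says that the hazard of the exposure is monotone in each covariate. It holds in Gaussian linear and proportional hazards models with main effects. Condition (A1) holds in any main-effects regression with an increasing link and a non-negative exposure coefficient. Both conditions allow jumps and interactions. They are stronger than monotonicity of $\theta_0$ alone, and in exchange nothing else is assumed.

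\subsection{Contribution and organization of the article}

In this article, we:
\begin{enumerate}
\item construct a band that covers $\theta_0$ at every sample size and at every law in $\s{M}$;
\item show that its width adapts to regularity of the nuisance functions and to the unknown set of relevant covariates;
\item prove that the resulting exponent is optimal for every number of relevant covariates, so that validity over all of $\s{M}$ costs no power of $n$;
\item prove that the same widths cannot be attained under Lipschitz restrictions in place of the covariate orderings, or under (A1) alone.
\end{enumerate}
To our knowledge, no earlier band for a confounded dose-response curve has the first two properties. Section~\ref{sec:approach} defines the band, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:end} discusses limitations. All proofs are in the Supplementary Material that follows the references.

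\section{Proposed approach}\label{sec:approach}

\subsection{One-sided double robustness}

Call an interval $I=(u,v]$ a \emph{window}, and call a unit \emph{at risk} for $I$ if $A>u$. Define
\[S_I(w):=S_0(u\mid w),\qquad \Pi_I(w):=P_0(A\in I\mid W=w),\qquad\lambda_I:=\Pi_I/S_I,\]
and $\mu_I(w):=E_0(Y\mid A\in I,W=w)$. Undefined ratios and conditional means are set to one. Under (A2), $S_I$ is non-decreasing and $\lambda_I$ is non-increasing for $\preceq_\sigma$.

Suppose that $I$ lies to the right of $a$. Let $\tilde\mu$ and $\hat\omega\ge0$ estimate $\mu_0(a,w)$ and $1/\Pi_I(w)$. If they are independent of each other and of a unit with $W=w$, then
\begin{equation}\label{eq:basic}
E\big[\tilde\mu+1\{A\in I\}\,\hat\omega\,(Y-\tilde\mu)\big]=t\,\mu_I(w)+(1-t)\,E\tilde\mu,\qquad t:=\Pi_I(w)\,E\hat\omega .
\end{equation}
Only the biases of the two estimators enter, as in the double cross-fitting of \citet{nr}. We bias both on purpose. Computing $\tilde\mu$ from units just above $w$ gives $E\tilde\mu\ge\mu_0(a,w)$. Estimating $S_I$ from units just above $w$, and $\lambda_I$ from units just below, gives $t\le1$. The right side of \eqref{eq:basic} is then a convex combination of numbers no smaller than $\mu_0(a,w)$, however poor the estimators are. Yet its excess is only the effect of the window plus a product of two biases.

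This device alone does not give the optimal exponent. The leftover weight $1-t$ is small, so it can be assigned to a wider window at little cost in bias. A wider window contains more units and supports a finer partition of the covariate space, which leaves a still smaller leftover. We iterate this step, in the manner of a multilevel estimator \citep{giles}, and place the neighbors so that every weight remains non-negative in expectation.

\subsection{Definition of the proposed band}

\paragraph{Step 1: ranks and boxes.} The first $\lfloor n/2\rfloor$ observations form the \emph{pilot sample}, and its exposures are the \emph{knots}. The rank vector of $w$ is obtained by applying the pilot empirical distribution function of each covariate. We say that $w$, or a unit with covariate $w$, \emph{lies in} a subset of $[0,1]^p$ if its rank vector does.

A \emph{box} $R$ is a product of $p$ intervals of the form $[2^{-i-1},2^{-i})$ or $[1-2^{-i},1-2^{-i-1})$, $i\ge1$, with volume $|R|\ge n^{-1/2}$. Boxes are disjoint, and there are at most $(\log_2n)^p$ of them. Let $R^+$ be the concentric rectangle with doubled sides. With the pilot sample held fixed, we will bound
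\[\theta_R(a):=E_0[\mu_0(a,W)1\{W\text{ lies in }R\}].\]

\paragraph{Step 2: schemes.} Fix a box $R$, a knot $a$ and trial directions $\sigma,\tau$. A \emph{scheme} consists of:
\begin{itemize}
\item integers $1\le J\le\log_2n$ (the depth) and $1\le\Lambda\le n$;
\item windows $I_j=(a,a_j]$, $j=0,\dots,J$, where the $a_j>a$ are knots;
\item powers of two $1/n\le b_0\le\dots\le b_J\le1$, which are trial bounds on $\lambda_{I_0},\dots,\lambda_{I_J}$;
\item for each $k\le p$, powers of two $2J+2\le d_{0k}\le\dots\le d_{Jk}\le n$.
\end{itemize}
The grid of level $l$ cuts side $k$ of $R$ into $d_{lk}$ equal half-open pieces, and so has $d_l:=\prod_kd_{lk}$ cells. Let $C_l(w)$ be the cell in which $w$ lies. For a cell $C$, let $C+i\sigma$ be $C$ moved by $i\sigma_k$ of its own side lengths in each coordinate $k$. This is contained in $R^+$ if $|i|\le J+1$.

\paragraph{Step 3: nuisance estimators.} Let $B_J$ be the least odd integer above $2(p+3)(J+2)\log_2(2n/\alpha)$. Divide the non-pilot observations, by index, into $B_J$ \emph{replicates}, each made of $4J+6$ folds of size $N:=\lfloor n/\{2B_J(4J+6)\}\rfloor$. Steps 3 and 4 take place within one replicate, and each fold is used for a single purpose.

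A \emph{probe} of a window $I$ at level $l$ uses two folds and returns two counts for each level-$l$ cell $C$ of $R$:
\begin{itemize}
\item $X^+$ is the number at risk for $I$ among the first $k_l$ units of the first fold that lie in $C+(J+1-l)\sigma$;
\item $X^-$ is the number with $A\in I$ among the first $k_l$ units of the second fold that are at risk for $I$ and lie in $C-(J+1-l)\sigma$.
\end{itemize}
Here $k_l$ is the largest integer for which all level-$l$ selections in this step are possible. Write $D_j:=1\{A\in I_j\}$, and define the following for $w$ lying in $R$.
\begin{enumerate}[(i)]
\item For $j=0,\dots,J$, probe $I_j$ at level $0$, and from the counts for $C_0(w)$ set
\[\hat\omega_j(w):=\min\left\{\frac{\Lambda}{b_j},\ \frac{(k_0+1)^2}{(X^++1)(X^-+1)}\right\}.\]
\item For $j=1,\dots,J$, probe $I_0$ at level $j$, and from the counts for $C_j(w)$ set $\hat\Pi_j(w):=X^+X^-/k_j^2$.
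\item With sums over the first $k_0$ units of a new fold that lie in $C_0(w)+\tau$, set
\[\tilde\mu(w):=1-\frac{\sum D_0(1-Y)}{\max\{\sum D_0,\ k_0b_0/\Lambda\}}.\]
For $j\ge1$ and a unit $O$, let $\xi_j(w,O):=\tilde\mu(w)+D_j\,\hat\omega_j(w)\{Y-\tilde\mu(w)\}$.
\item Let $\hat\mu(w)$ be the mean of $\xi_J(w,O)$ over the first $k_J$ units $O$ of a new fold that lie in $C_J(w)+\tau$.
\end{enumerate}

\paragraph{Step 4: an upper limit.} Two folds remain, the \emph{evaluation fold} and the \emph{check fold}. For a unit $O$ of the evaluation fold that lies in $R$, define the pseudo-outcome
\begin{equation}\label{eq:zeta}
\zeta:=\hat\omega_0D_0Y+(1-\hat\omega_0\hat\Pi_1)\,\xi_1+\sum_{j=2}^J\hat\omega_0(\hat\Pi_{j-1}-\hat\Pi_j)\,\xi_j+\hat\omega_0(\hat\Pi_J-D_0)\,\hat\mu,
\end{equation}
where $\xi_j=\xi_j(W,O)$ and the other functions are evaluated at $W$. Let $M$ be the number of such units, and $M_l$ the largest number of them in one level-$l$ cell. Set
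\[T:=\frac1N\sum\zeta,\qquad \Xi:=\max\Big\{1,\max_{1\le l\le J}\frac1{k_lb_l}\Big\},\qquad\Delta:=\frac{50J\Lambda^4}{N}\Big(\frac{M\,\Xi}{b_0}\Big)^{1/2}.\]

Next consider the units of the check fold whose rank vector $x$ satisfies $\sigma_kx_k<\sigma_kx_k'$ for all $k$ and all $x'\in R^+$. Let $Z_j$ of them be at risk for $I_j$, and let $X_j$ of them have $A\in I_j$. The replicate returns $T+4\Delta+2N^{-1/2}$ if
\begin{equation}\label{eq:check}
k_j\ge1,\qquad M_j\le\Lambda k_j,\qquad 8(X_j+1)\le b_j(Z_j+1)\qquad\text{for }j=0,\dots,J.
\end{equation}
Otherwise it returns $1$.

\paragraph{Step 5: aggregation.} The \emph{value} of a scheme is the median of the numbers returned by its replicates, a device due to \citet{ny}. Let $e_n$ be $\{\log(2/\alpha)/n\}^{1/2}$ plus the fraction of non-pilot units that lie in no box. At a knot $a$, set
\[U_n(a):=e_n+\max_{\sigma,\tau}\ \sum_R\ \min_{\text{schemes}}\ (\text{value of the scheme}),\]
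where an empty minimum is one. Define $1-L_n(a)$ in the same way, with $1-Y$ in place of $Y$ and with windows $I_j=(a_j,a]$ for knots $a_j<a$. At other exposure levels, $U_n$ takes its value at the next knot to the right, or one if there is none. Likewise $L_n$ takes its value at the next knot to the left, or zero. Finally, truncate both functions to $[0,1]$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Invariance and finite-sample coverage}

The only input to the band is the level $\alpha$. The exposure and the covariates enter only through comparisons of order, so the band is invariant to strictly increasing transformations of each of them. This extends to the covariates the invariance that \citet{wgc} obtained for the exposure.

\begin{thm}[Coverage]\label{thm:cover}
If conditions (A1)--(A2) hold, then for every $n\ge2$ and $\alpha\in(0,1)$,
\[P_0\{L_n(a)\le\theta_0(a)\le U_n(a)\text{ for all }a\in\s{A}\}\ge1-\alpha .\]
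\end{thm}

Under the true directions, every scheme gives a valid limit, including one that barely adjusts for an important confounder. A poor scheme only gives a loose limit. This is why the data may choose the covariates and their resolutions.

\subsection{Adaptive width}

The conditions in this subsection affect only the width, and the band does not use them. Fix $K\ge4$ and $\varepsilon\in(0,1/2)$. The conditions need only hold after some strictly increasing transformation of each of $A,W_1,\dots,W_p$.
\begin{description}[style=multiline,leftmargin=1.1cm]
\item[(B1)] $W$ has a density on $[0,1]^p$, $A$ has a conditional density $\pi_0(a\mid w)$ on $[0,1]$, and both take values in $[1/K,K]$. Moreover, $|\mu_0(a,w)-\mu_0(a',w)|\le K|a-a'|$ for all $a,a',w$.
\item[(B2)] $|\mu_0(a,w)-\mu_0(a,w')|\le K\max_{k\in\s{S}}|w_k-w_k'|$ for all $a,w,w'$.
\item[(B3)] $|\pi_0(a\mid w)-\pi_0(a\mid w')|\le K\max_{k\in\s{S}}|w_k-w_k'|$ for all $a,w,w'$.
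\end{description}
Here $\s{S}\subseteq\{1,\dots,p\}$ is an unknown set of $s\ge1$ covariates. The covariate density need not be continuous, and $\pi_0$ need not be continuous in $a$. For a band $(L,U)$, define
\[\mathrm{wid}(L,U):=\sup\big\{[U(a)-L(a)]_+:\ \varepsilon\le P_0(A\le a)\le1-\varepsilon\big\},\qquad\rho(s):=\min\Big\{\frac13,\ \frac4{s+7},\ \frac2s\Big\}.\]
Thus $\rho(s)=1/3$ for $s\le5$, $\rho(6)=4/13$, and $\rho(s)=2/s$ for $s\ge7$.

\begin{thm}[Width]\label{thm:width}
Suppose that (B1) holds. There is a constant $C$, depending only on $p,K,\varepsilon$ and $\alpha$, such that the following hold for all $n\ge3$.
\begin{enumerate}[(a)]
\item If (B2) and (B3) hold with $s\le4$, then $E_0\,\mathrm{wid}(L_n,U_n)\le C(\log n/n)^{1/3}$.
\item If (B2) and (B3) hold with any $s$, then $E_0\,\mathrm{wid}(L_n,U_n)\le C(\log n)^Cn^{-\rho(s)}$.
\item If either (B2) holds with $s\le2$ or (B3) holds with $s\le3$, then $E_0\,\mathrm{wid}(L_n,U_n)\le C(\log n)^Cn^{-1/3}$.
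\end{enumerate}
\end{thm}

Part (c) is a form of double robustness: one simple nuisance function suffices, however the other depends on the $p$ covariates.

For comparison, suppose that $\s{S}$ is known and both nuisance functions are Lipschitz in all their arguments. Their minimax $L_2$ rates are then $n^{-1/(s+3)}$, and the product of these meets the condition of \citet{wgc} only for $s\le2$. The higher-order estimators of \citet{bk} and \citet{zlz} have error bounds of the form $h+(nh)^{-1/2}+(nh)^{-2/s}$ at bandwidth $h$, which give the exponent $1/3$ for $s\le4$. The band attains this exponent for $s\le5$ without knowing $\s{S}$, and keeps its coverage over $\s{M}$ when the smoothness fails.

\subsection{Optimality}

The next result compares our band with competitors that may rely on all of the regularity conditions.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\alpha<1/2$ and $1\le s\le p$. Let $\s{P}_s$ be the set of laws that satisfy (A1)--(A2) with $\sigma=\tau=(1,\dots,1)$ and (B1)--(B3) with $\s{S}=\{1,\dots,s\}$. For every $\eta>0$ there is $c>0$ such that, for all large $n$, every band $(L,U)$ with simultaneous coverage at least $1-\alpha$ on $\s{P}_s$ satisfies
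\[\sup_{P_0\in\s{P}_s}E_0\,\mathrm{wid}(L,U)\ \ge\ \begin{cases}c\,(\log n/n)^{1/3},&s\le5,\\ c\,n^{-\rho(s)},&s=6,7,\\ c\,n^{-\rho(s)-\eta},&s\ge8.\end{cases}\]
\end{thm}

By Theorems~\ref{thm:cover}--\ref{thm:lower}, a single band is valid on $\s{M}$, where the curve may not even be identified, and has the optimal exponent on every $\s{P}_s$. In particular, the exponent of classical isotonic regression is attainable on $\s{P}_s$ exactly when $s\le5$.

\subsection{Role of the order restrictions}

Let $\bar w$ be the mean of $w_1,\dots,w_s$. Let $P_{*,s}\in\s{P}_s$ be the law under which $W$ is uniform on $[0,1]^p$, $Y$ is binary, and
\begin{equation}\label{eq:base}
\pi_*(a\mid w)=1+(2a-1)(\bar w-\tfrac12),\qquad\mu_*(a,w)=\tfrac14(1+a+\bar w),\qquad a\in[0,1].
\end{equation}

\begin{thm}[Failure of adaptation in other models]\label{thm:need}
Let $\alpha<1/2$. There is $c>0$ such that the following hold for all large $n$ and every confidence interval for $\theta_0(1/2)$.
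\begin{enumerate}[(a)]
\item Let $p\ge7$. Suppose that coverage is at least $1-\alpha$ whenever $\mu_0$ is non-decreasing in $a$ and (B1)--(B3) hold with $\s{S}=\{1,\dots,p\}$. Then the expected length under $P_{*,1}$ is at least $cn^{-4/(p+6)}$.
\item Let $5\le s\le p$. Suppose that coverage is at least $1-\alpha$ whenever (A1) and (B1) hold. Then the expected length under $P_{*,s}$ is at least $cn^{-2/(s+2)}$.
\end{enumerate}
\end{thm}

Both lengths exceed the width of our band at the same law by a power of $n$. In part (a) only one covariate matters, but the interval must pay for all $p$. Part (b) shows that (A2) cannot be dropped.

\section{Concluding remarks}\label{sec:end}

Order restrictions can replace the rate conditions of doubly-robust inference on a dose-response curve without loss in the exponent. The band is a theoretical construction. Its constants are large, it searches over many schemes, and we have not studied it numerically. A practical version might start from \eqref{eq:basic}, with ordered nearest neighbors and an estimated variance.

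The width results keep $p$ fixed. For $5\le s\le7$ our upper and lower bounds differ by a power of $\log n$, and for $s\ge8$ they match only in the exponent. Theorem~\ref{thm:need}(b) does not determine the optimal width under (A1) alone, which remains open. It would also be useful to know whether convexity, which also yields one-sided nuisance estimators, can accommodate more covariates.

\clearpage
\section*{Supplementary material: technical results}

We treat the two sides of the band together. For the upper side, let $f(w):=\mu_0(a,w)$. For the lower side, let $f(w):=1-\mu_0(a,w)$ and rename $1-Y$ and $-\tau$ as $Y$ and $\tau$. In both cases, (A1) implies that $f$ is non-decreasing for $\preceq_\tau$ and that $E_0(Y\mid A,W)\ge f(W)$ when $A$ is in a window. We write $\theta_R:=E_0[f(W)1\{W\text{ lies in }R\}]$, and $\bar\theta_R$ for the corresponding average over the evaluation fold.

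For one replicate, let $\s{G}$ be generated by the pilot sample, the check fold, all covariates, and the at-risk indicators in the second fold of each probe. The selected units, the number $\Delta$ and the event \eqref{eq:check} are $\s{G}$-measurable. Given $\s{G}$, the units are independent. The counts $X^+$ and $X^-$ of a probe of $I$ are then independent sums of Bernoulli variables, whose means are the values of $S_I$ and of $\lambda_I$, respectively, at the selected units. We write $\EG$ for expectation given $\s{G}$. The constants in $\lesssim$ and $\asymp$ depend only on $p,K,\varepsilon$ and $\alpha$ in the upper bounds, and do not depend on $n$ or $\delta$ in the lower bounds.

\subsection*{Supporting lemmas}

\begin{lemma}\label{lem:elem}
(a) If $X$ is a sum of $k\ge0$ independent Bernoulli variables with means in $[q,q']\subset(0,1]$, then
\[\frac{1-e^{-kq'}}{q'}\le E\,\frac{k+1}{X+1}\le\frac1q .\]
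(b) If $B$ independent events each have probability at most $1/7$, then at least half of them occur with probability at most $2^{-B/2}$.
\end{lemma}
\begin{proof}
If all means equal $q$, the expectation in (a) is $\{1-(1-q)^{k+1}\}/q$. The general case follows because the expectation is non-increasing in each mean. In (b), Chernoff's bound is $(4\cdot\frac17\cdot\frac67)^{B/2}$.
\end{proof}

\begin{lemma}[Sign of the bias]\label{lem:sign}
Suppose that (A1)--(A2) hold, the trial directions are the true ones, and all $k_l\ge1$. Then $\EG T\ge\bar\theta_R$.
\end{lemma}
\begin{proof}
Consider a unit of the evaluation fold with covariate $w$ lying in $R$. The factors in each term of \eqref{eq:zeta} come from different folds, so
\begin{equation}\label{eq:convex}
\EG\zeta=c_0\,\mu_{I_0}(w)+\sum_{j=1}^Jc_j\,\EG\xi_j+c_{J+1}\,\EG\hat\mu .
\end{equation}
Here, with $\bar\omega_j:=\EG\hat\omega_j(w)$, $\bar\Pi_j:=\EG\hat\Pi_j(w)$ for $j\le J$, and $\bar\Pi_{J+1}:=\Pi_{I_0}(w)$,
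\[c_0=\bar\omega_0\bar\Pi_{J+1},\qquad c_1=1-\bar\omega_0\bar\Pi_1,\qquad c_j=\bar\omega_0(\bar\Pi_{j-1}-\bar\Pi_j)\quad(2\le j\le J+1).\]
These weights sum to one. We show that they are non-negative, and that each quantity they multiply is at least $f(w)$.

A strict inequality between ranks implies the same inequality between covariate values. The cell $C_{l+1}(w)$ is contained in $C_l(w)$, and its sides are no longer. Hence every unit in $C_l(w)+(J+1-l)\sigma$ is above, for $\preceq_\sigma$, every unit in $C_{l+1}(w)+(J-l)\sigma$. Every unit in $C_J(w)+\sigma$ is above $w$. The reverse relations hold for the negative shifts.

Now $\bar\Pi_l$ is an average of $S_{I_0}$ over the positively shifted cell times an average of $\lambda_{I_0}$ over the negatively shifted cell. By (A2), $\bar\Pi_1\ge\dots\ge\bar\Pi_{J+1}$. The Bernoulli means in the level-$0$ probe of $I_0$ are at least the two respective factors of $\bar\Pi_1$. Two applications of Lemma~\ref{lem:elem}(a) give $\bar\omega_0\bar\Pi_1\le1$, since capping $\hat\omega_0$ only lowers its mean. Thus all $c_j\ge0$.

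Conditionally on the exposures of the units used in $\tilde\mu(w)$, each unit with $D_0=1$ has mean outcome at least $f(w)$. Therefore $\EG\tilde\mu(w)\ge f(w)$. Let $O'$, with covariate $w'$, be either the evaluation unit or a unit used in $\hat\mu(w)$. As in \eqref{eq:basic},
\begin{equation}\label{eq:xi}
\EG\xi_j(w,O')=t\,\mu_{I_j}(w')+(1-t)\,\EG\tilde\mu(w),\qquad t=\bar\omega_j\Pi_{I_j}(w').
\end{equation}
The point $w'$ lies within one level-$0$ step of $C_0(w)$, and level-$0$ probes are shifted by $J+1\ge2$ steps. So Lemma~\ref{lem:elem}(a) again gives $t\le1$. Since $\mu_{I_j}(w')\ge f(w')\ge f(w)$, the right side of \eqref{eq:xi} is at least $f(w)$. It follows that $\EG\zeta\ge f(w)$.
\end{proof}

The next lemma does not use monotonicity. It requires that
\begin{equation}\label{eq:cap}
\lambda_{I_j}(w)\le b_j\quad\text{for all $j$ and all $w\in\s{W}$ lying in $R^+$.}
\end{equation}

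\begin{lemma}[Variance]\label{lem:var}
If \eqref{eq:check} and \eqref{eq:cap} hold, then $\var(T\mid\s{G})\le\Delta^2$.
\end{lemma}
\begin{proof}
All moments are conditional on $\s{G}$. Note that $\Pi_{I_j}\le\lambda_{I_j}\le b_j$ on $R^+$. We will use the fact that, for independent $Z\in[0,1]$ and $Z'$,
\begin{equation}\label{eq:prod}
\var(ZZ')\le\var Z'+(EZ')^2\var Z .
\end{equation}

\emph{Level-$0$ factors.} The variables $\tilde\mu$ and $b_j\hat\omega_j/\Lambda$ take values in $[0,1]$. On the convex set $0\le z\le d$, the map $(z,d)\mapsto z/\max\{d,k_0b_0/\Lambda\}$ has partial derivatives at most $\Lambda/(k_0b_0)$ in absolute value. Both sums in $\tilde\mu$ have variance at most $k_0b_0$, so $\var\tilde\mu\le4\Lambda^2/(k_0b_0)$.

Next, $b_j\hat\omega_j/\Lambda$ is a $(\Lambda/b_j)$-Lipschitz function of $(X^++1)(X^-+1)/(k_0+1)^2$. If $k_0b_j\ge1$, then by \eqref{eq:prod} this ratio has variance at most $b_j/k_0+(2b_j)^2/(4k_0)\le2b_j/k_0$. Hence $\var(b_j\hat\omega_j/\Lambda)\le2\Lambda^2/(k_0b_0)$. This bound is trivial if $k_0b_j<1$.

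\emph{Monomials.} Expanding \eqref{eq:zeta} gives $6J+7\le13J$ monomials. Each is a constant of absolute value at most $\Lambda^2$ times a product $GFF'$ of three factors computed from different folds. The factor $G\in[0,1]$ is a product of some of $\tilde\mu$, $b_0\hat\omega_0/\Lambda$ and one $b_j\hat\omega_j/\Lambda$ with $j\ge1$. The factors $F$ and $F'$ are either equal to one or appear in the table below. They are non-negative and have mean at most one. A bar denotes the average over the $k_J$ units used in $\hat\mu$.
\[
\begin{array}{llll}
&\text{factor}&\text{variance at most}&\text{groups}\\\hline
G&\text{as above}&8\Lambda^2/(k_0b_0)&\text{level-$0$ cells}\\
F&\hat\Pi_l/b_0&2/(k_lb_0)&\text{level-$l$ cells}\\
F&D_0/b_0,\ \ D_0Y/b_0&1/b_0&\text{single units}\\
F'&D_j/b_j,\ \ D_jY/b_j&1/b_j&\text{single units}\\
F'&\overline{D_J}/b_J,\ \ \overline{D_JY}/b_J&1/(k_Jb_J)&\text{level-$J$ cells}
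\end{array}
\]
The first two variance bounds follow from \eqref{eq:prod}. As a function of the evaluation unit, each factor is constant within its groups. It is independent across groups, because distinct cells have disjoint shifts.

For two evaluation units, let $c_G,c_F,c_{F'}\ge0$ be the covariances of their respective factors. The covariance of their products $GFF'$ is at most $c_G+c_F+c_{F'}+c_Fc_{F'}$. Fix one unit and sum over the other, using $M_l\le\Lambda k_l$. The first three terms contribute at most $8\Lambda^3/b_0$, $2\Lambda/b_0$ and $\Lambda/b_0$. For the last term, only three pairings occur in \eqref{eq:zeta}:
\begin{itemize}
\item $\hat\Pi_l$ with $D_j$ or $D_jY$, where $j\ge l\ge1$, which contributes at most $2/(k_lb_0b_j)$;
\item $\hat\Pi_J$ with a barred factor, which contributes at most $2M_J/(k_J^2b_0b_J)$;
\item $D_0$ with a barred factor, which contributes at most $1/(k_Jb_0b_J)$.
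\end{itemize}
Each of these is at most $2\Lambda\Xi/b_0$. Hence $\var(\sum GFF')\le13M\Lambda^3\Xi/b_0$. By the triangle inequality, the standard deviation of $T$ is at most $13J\Lambda^2N^{-1}(13M\Lambda^3\Xi/b_0)^{1/2}\le\Delta$.
\end{proof}

We now assume (B1) and work on the scales on which it holds, as invariance allows. Chernoff's bound, applied to intervals with endpoints in $n^{-1}\mathbb{Z}$, gives an event $\s{E}$ of probability at least $1-1/n$ with the following property. For the exposure, for each covariate and for every interval $I\subseteq[0,1]$, the fraction $\hat P(I)$ of pilot values in $I$ satisfies
\begin{equation}\label{eq:pilot}
\hat P(I)\lesssim|I|+n^{-1}\log n,\qquad|I|\lesssim\hat P(I)+n^{-1}\log n .
\end{equation}
On $\s{E}$, gaps between knots are $\lesssim n^{-1}\log n$. For large $n$, an interval of ranks of length at least $n^{-1}\log^2n$ also corresponds to an interval of covariate values of comparable length.

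Call $w'$ an \emph{$l$-neighbor} of $w$ if it lies within $J+1$ level-$l$ steps of $C_l(w)$ in every coordinate. Let $x_l$ and $y_l$ be the suprema of $|\pi_0(a'\mid w)-\pi_0(a'\mid w')|$ and $|\mu_0(a',w)-\mu_0(a',w')|$, respectively, over all $a'$, all $w$ lying in $R$ and all $l$-neighbors $w'$ of $w$. Both are bounded by $K$ and non-increasing in $l$. Put $N_R:=N|R|$ and $\varepsilon':=\varepsilon/(2K)$.

\begin{lemma}[Excess of one replicate]\label{lem:excess}
Under (B1), there are constants $h_*>0$ and $C$ such that the following holds on $\s{E}$ for all large $n$. Take any box, any knot in $[\varepsilon',1-\varepsilon']$, any trial directions, any depth and grids, and any $H_0\le\dots\le H_J\le h_*$ such that
\begin{equation}\label{eq:occupy}
d_0\log^2n\le N_RH_0,\qquad d_J\log^2n\le N_R .
\end{equation}
Then there is a scheme with these grids such that, with probability at least $6/7$ given the pilot sample, a replicate returns at most $\theta_R+4N^{-1/2}+C|R|(\s{B}+\s{V})$, where
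\[\s{B}:=H_0+\sum_{j=1}^Jx_{j-1}H_j+x_Jy_J+Jx_0^2y_0,\qquad\s{V}^2:=\frac{J^2}{N_RH_0}\Big(1+\max_{1\le j\le J}\frac{d_j}{N_RH_j}\Big).\]
\end{lemma}
\begin{proof}
\emph{The scheme.} By \eqref{eq:occupy}, $H_0\ge n^{-1}\log^2n$. If $h_*\le\varepsilon'/4$, we can therefore choose windows with $H_j\le|I_j|\le2H_j$. By (B1), $S_{I_j}\asymp1$ and $\Pi_{I_j}\asymp\lambda_{I_j}\asymp H_j$ uniformly in $w$. Let $b_j$ be the power of two in $[C_1H_j,2C_1H_j)$, with $C_1$ large enough for \eqref{eq:cap} to hold. Take $h_*\le1/(2C_1)$, and let $\Lambda$ be a constant that is large relative to $C_1$.

\emph{The counts.} Each level-$l$ cell has volume $|R|/d_l\ge N^{-1}\log^2n$, and its sides are at least this long. By \eqref{eq:pilot} and (B1), every cell and shifted cell has probability $\asymp|R|/d_l$. The $O(Jn)$ binomial counts that determine the $k_l$ and $M_l$ thus have means $\asymp N_R/d_l\ge\log^2n$. By Chernoff's bound, with probability $1-o(1)$,
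\[k_l\asymp M_l\asymp N_R/d_l\quad\text{for all }l,\qquad M\asymp N_R .\]
The region used by the check fold contains a rectangle whose sides are half those of $R$. So, with probability $1-o(1)$, we also have $Z_j\gtrsim N_R$ and $X_j+1\lesssim H_jZ_j$ for all $j$. These bounds are uniform, and their constants do not depend on $C_1$ or $\Lambda$. On this $\s{G}$-measurable event, \eqref{eq:check} holds, $k_0H_0\gtrsim\log^2n$, and $\Delta\lesssim|R|\s{V}$.

\emph{The bias.} Identities \eqref{eq:convex} and \eqref{eq:xi} hold for any trial directions. Between $w$ and an $l$-neighbor, $\pi_0$ changes by a factor of at most $1+Kx_l$. Hence $S_{I_j}$, $\Pi_{I_j}$ and $\lambda_{I_j}$ change by a factor of at most $(1+Kx_l)^2$. We claim that
\begin{equation}\label{eq:three}
\Big|\frac{\bar\Pi_l}{\Pi_{I_0}(w)}-1\Big|\lesssim x_l,\qquad|\bar\omega_j\Pi_{I_j}(w')-1|\lesssim x_0+\frac1n,\qquad|\EG\tilde\mu(w)-f(w)|\lesssim y_0+H_0
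\end{equation}
for every $0$-neighbor $w'$ of $w$. The first bound is immediate. Without the cap in $\hat\omega_j$, the second follows from the two inequalities of Lemma~\ref{lem:elem}(a). For large $\Lambda$, the cap binds only if $X^+$ or $X^-$ is below half its mean. This has probability at most $2e^{-c\log^2n}$ for some $c>0$. The uncapped ratio is at most $n^2$, so the cap changes the mean by at most $1/n$. Similarly, $\sum D_0\ge k_0b_0/\Lambda$ except with probability at most $1/n$. In that case $\tilde\mu(w)$ is an average of outcomes whose means given the exposures are within $y_0+2KH_0$ of $f(w)$. This gives the third bound.

By \eqref{eq:xi} and \eqref{eq:three},
\[|\mu_{I_0}(w)-f(w)|\lesssim H_0,\qquad|\EG\xi_j-f(w)|\lesssim H_j+x_0y_0,\qquad|\EG\hat\mu-f(w)|\lesssim H_J+y_J+x_0y_0 .\]
Also $|c_0|\lesssim1$, $|c_1|\lesssim x_0+1/n$, and $|c_j|\lesssim x_{j-1}$ for $2\le j\le J+1$. The weights sum to one, so \eqref{eq:convex} gives $|\EG\zeta-f(w)|\lesssim\s{B}$. Therefore $|\EG T-\bar\theta_R|\lesssim|R|\s{B}$.

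\emph{Conclusion.} By Lemma~\ref{lem:var} and Chebyshev's inequality, $T>\EG T+4\Delta$ with probability at most $1/16$. Since $\var\bar\theta_R\le1/(4N)$, we have $\bar\theta_R>\theta_R+2N^{-1/2}$ with probability at most $1/16$. The total probability of failure is at most $1/8+o(1)\le1/7$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cover}}

Condition on the pilot sample. Take the true directions, and fix a side, a knot, a box and a scheme. Whether \eqref{eq:cap} holds is now non-random. We claim that a replicate returns less than $\theta_R$ with probability at most $1/8$. This can happen only if \eqref{eq:check} holds.

Suppose first that \eqref{eq:cap} fails at some $j$ and $w$. Every unit counted in $Z_j$ is below $w$ for $\preceq_\sigma$, so its value of $\lambda_{I_j}$ exceeds $b_j$. Lemma~\ref{lem:elem}(a), applied given the covariates and at-risk indicators of the check fold, yields $E[b_j(Z_j+1)/(X_j+1)]\le1$. By Markov's inequality, \eqref{eq:check} holds with probability at most $1/8$.

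Suppose instead that \eqref{eq:cap} holds. By Lemmas~\ref{lem:sign} and~\ref{lem:var}, the probability that \eqref{eq:check} holds and $T+4\Delta<\bar\theta_R$ is at most $1/16$. The probability that $\bar\theta_R+2N^{-1/2}<\theta_R$ is also at most $1/16$. This proves the claim.

By Lemma~\ref{lem:elem}(b), the value of the scheme is below $\theta_R$ with probability at most
\[2^{-B_J/2}\le\tfrac12\alpha\,n^{-(p+3)(J+2)} .\]
There are at most $n$ choices of side and knot, at most $n^p$ boxes, at most $n$ depths, and at most $n^{1+(p+2)(J+1)}$ schemes of depth $J$. So, with probability at least $1-\alpha/2$, no value computed with the true directions is below its target.

By Hoeffding's inequality, $e_n\ge P_0(W\text{ lies in no box})$ with probability at least $1-\alpha/2$. When both events occur, summing over boxes gives $U_n(a)\ge\theta_0(a)$ and $1-L_n(a)\ge1-\theta_0(a)$ at every knot. Monotonicity of $\theta_0$ extends these inequalities to all $a$. \qed

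\subsection*{Proof of Theorem~\ref{thm:width}}

The width is at most one, so we may assume that $n$ is large. We first reduce the problem to a choice of parameters in Lemma~\ref{lem:excess}.

A rank vector $x$ in no box satisfies $\prod_k\min(x_k,1-x_k)\le2^pn^{-1/2}$. On $\s{E}$, the corresponding covariate value satisfies $\prod_k\min(w_k,1-w_k)\lesssim n^{-1/2}$. This product has a bounded moment of order $-4/5$, so Markov's inequality gives $E_0[e_n1_{\s{E}}]\lesssim n^{-2/5}$.

Suppose that for each box we can satisfy \eqref{eq:occupy} with $\s{B}+\s{V}\lesssim\ell N_R^{-\rho}$, where $\rho\le1/3$, $\ell\ge1$, and $\rho$, $\ell$ and $J$ do not depend on the box. Apply Lemmas~\ref{lem:excess} and~\ref{lem:elem}(b) to all sides, boxes, trial directions and knots in $[\varepsilon',1-\varepsilon']$. There are at most $4^pn^{p+1}$ combinations, so the total probability of failure is $O(1/n)$. Every exposure level in the definition of the width lies in $[2\varepsilon',1-2\varepsilon']$. It therefore has such knots within $O(n^{-1}\log n)$ on both sides, and $\theta_0$ is Lipschitz. Since
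\[\sum_R|R|^{1-\rho}\le\Big(2\sum_{i\ge1}2^{-2(i+1)/3}\Big)^p<\infty\]
and $N\gtrsim n/\log^3n$, we obtain
\begin{equation}\label{eq:total}
E_0\,\mathrm{wid}(L_n,U_n)\lesssim n^{-2/5}+(\log n)^pN^{-1/2}+\ell N^{-\rho}\lesssim\ell N^{-\rho}.
\end{equation}

It remains to choose the parameters. Given $1\ge\delta_0\ge\dots\ge\delta_J$, let $d_{lk}$ be the least power of two that is at least $2J+2$ and, if $k\in\s{S}$, at least $1/\delta_l$. Then $d_l\lesssim J^p\delta_l^{-s}$. Moreover $y_l\lesssim J\delta_l$ under (B2), and $x_l\lesssim J\delta_l$ under (B3). Put $m:=N_R/\log^{p+3}n$. Because $|R|\ge n^{-1/2}$, both $N_R$ and $m$ exceed a fixed power of $n$.

\paragraph{Part (a).} Take $J=1$, so that $N\asymp n/\log n$, and
\[H_0=N_R^{-1/3},\qquad H_1=N_R^{-2/9},\qquad\delta_0=N_R^{-1/9},\qquad\delta_1=N_R^{-1/6}.\]
Then $d_0\lesssim N_R^{4/9}$ and $d_1\lesssim N_R^{2/3}\le N_RH_1$. Thus \eqref{eq:occupy} holds and $\s{B}+\s{V}\lesssim N_R^{-1/3}$. Now apply \eqref{eq:total} with $\ell=1$.

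\paragraph{Part (b).} Take $J=\lfloor\log_2n\rfloor$, $\rho=\rho(s)$, $\delta=m^{-\rho/2}$ and
\[\delta_j=\delta^{(2+j/J)/3},\qquad H_0=\delta^2,\qquad H_j=\delta^2/\delta_j\quad(j\ge1).\]
The three terms in the definition of $\rho(s)$ give, in turn,
\[m\delta^6\ge1,\qquad m^2\delta^{s+7}\ge1,\qquad m\delta^s\ge1 .\]
By the first and third, $\delta_J^{-s}\le m$ and $\delta_0^{-s}\le m^{2/3}\le mH_0$. Hence \eqref{eq:occupy} holds. Since $\delta_{j-1}\le2\delta_j$ and $\delta_0^3=\delta^2$, we have $\s{B}\lesssim J^4\delta^2$. By the first and second inequalities,
\[\frac1{N_RH_0}\le\delta^4,\qquad\frac{d_j}{N_R^2H_0H_j}\lesssim\frac{J^p\delta_j^{1-s}}{m^2\delta^4}\le\frac{J^p}{m^2\delta^{s+3}}\le J^p\delta^4 .\]
So $\s{B}+\s{V}$ is at most a power of $\log n$ times $N_R^{-\rho}$, and \eqref{eq:total} applies.

\paragraph{Part (c).} Let $\delta=m^{-1/3}$. Under (B2) with $s\le2$, take $J=1$ and $H_0=H_1=\delta_0=\delta_1=\delta$. Then $d_0=d_1\lesssim mH_0$, so \eqref{eq:occupy} holds. As $x_l\le K$, we get $\s{B}+\s{V}\lesssim\delta$.

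Under (B3) with $s\le3$, take $J=\lfloor\log_2n\rfloor$, $\delta_j=\delta^{(1+j/J)/2}$, $H_0=\delta$, and $H_j=h_*\delta/\delta_j$ for $j\ge1$. Then $d_0\lesssim J^pm^{1/2}$ and $d_j\le d_j/H_j\lesssim J^pm$ for $j\ge1$, so \eqref{eq:occupy} holds. As $y_l\le1$, we get $\s{B}+\s{V}\lesssim J^3\delta$. In both cases, \eqref{eq:total} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use localized mixtures in the manner of \citet{rtlv} and \citet{kbrw}, together with moment matching as in \citet{lns}. For large $s$ the argument exploits a rough covariate density, which \citet{hl} showed can also slow the estimation of conditional effects.

Write $P_*:=P_{*,s}$. With $t=\bar w-1/2$, the hazard of $\pi_*$ is $(1-a)^{-1}-t/(1+ta)$. Its derivative in each of $w_1,\dots,w_s$ is at most $-4/(9s)$. The derivatives of $\mu_*$ in $a,w_1,\dots,w_s$ are at least $1/(4s)$. Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$ and $\int\psi=0$. Let $\kappa>0$ be a small constant.

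\paragraph{The case $s\le5$.} Under $P_*$, the exposure is uniform. Let $h=(\log n/n)^{1/3}$, and take $\asymp1/h$ points $a_l\in[\varepsilon,1-\varepsilon]$ at distances at least $2h$ from each other. Let $P_l$ be $P_*$ with $\mu_*$ replaced by $\mu_*+\kappa h\psi\{(a-a_l)/h\}$. Then $P_l\in\s{P}_s$. The perturbations have disjoint supports, so the chi-squared divergence of the uniform mixture of the $P_l^n$ from $P_*^n$ is $\lesssim h\exp(C\kappa^2nh^3)$. This tends to zero for small $\kappa$.

Under the mixture, the band contains at least one of the perturbed curves with probability at least $1-\alpha$. So under $P_*$ it contains both the true curve and a perturbed curve with probability at least $1-2\alpha-o(1)$. Its width is then at least $\kappa h$.

\paragraph{A family of laws.} Now let $s\ge6$. Let $1/\delta$ be a large integer, and partition the range of $(w_1,\dots,w_s)$ into $\delta^{-s}$ cubes of side $\delta$. Cut each cube into two halves along the first coordinate. Let $\varphi_l$ be the rescaled translate of a fixed non-zero smooth bump, supported in the interior of the first half of cube $l$. Define
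\[\beta_l(a,w):=\kappa\delta\,\varphi_l(w)\,\psi\Big(\frac{a-1/2}{\delta^2}\Big),\qquad\gamma_l(a,w):=\kappa\delta\,\varphi_l(w)\,\psi\Big(\frac{a-1/2}{\delta}\Big).\]
Each cube has parameters $q_l\in[1,3/2]$ and $u_l,v_l\in\{-1,1\}$. The covariate density $q(w)$ equals $q_l$ on the first half of cube $l$ and $2-q_l$ on the second. The outcome is binary, and on cube $l$,
\begin{equation}\label{eq:family}
\pi:=\pi_*+\frac{v_l\beta_l}{q_l},\qquad\mu:=\mu_*+\frac{u_l\gamma_l}{q_l\pi}.
\end{equation}

Both perturbations are smooth, are of size $O(\kappa\delta)$, and have derivatives in $w$ of size $O(\kappa)$. The derivative of $\mu-\mu_*$ in $a$ is also $O(\kappa)$, because $\gamma_l=O(\kappa\delta)$ and $\partial_a\pi=O(1/\delta)$. Since $\int\psi=0$, the hazard changes only where $|a-1/2|\le\delta^2$. There the survival function is bounded away from zero, so the derivatives of the hazard in $w$ change by $O(\kappa)$. For small $\kappa$, all of these laws therefore belong to $\s{P}_s$.

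On cube $l$, the density of one observation relative to $P_*$ is
\begin{equation}\label{eq:lr}
q(w)+v_l\tilde\beta_l+u_l\tilde\gamma_l,\qquad\tilde\beta_l:=\frac{\beta_l}{\pi_*},\qquad\tilde\gamma_l:=\frac{(2y-1)\gamma_l}{\pi_*\,\mu_*^y(1-\mu_*)^{1-y}} .
\end{equation}
This is affine in $(q_l,u_l,v_l)$ and is at least $1/4$.

\paragraph{Two priors.} Fix an integer $r\ge0$. Under a reference law with expectation $\mathbb{E}$, let $u,v$ be uniform signs and let $Z$ be binomial$(r,1/2)$, all independent. Put $Q:=1+Z/(2r+2)$ and $\chi:=(-1)^Z$. Then $\mathbb{E}[\chi g(Q)]$ is a non-zero multiple of an $r$th finite difference of $g$. It vanishes for polynomials of degree less than $r$, and it does not vanish for $g(x)=1/x$. Under the prior $\pm$, the triples $(q_l,u_l,v_l)$ are independent, each with density $1\pm uv\chi$ relative to the reference law of $(Q,u,v)$.

With all integrands evaluated at $a=1/2$, the target is
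\[\theta(1/2)=\int q\mu_*\,dw+\sum_lu_l\int\frac{\gamma_l}{\pi_*+v_l\beta_l/q_l}\,dw .\]
The first term has the same mean under both priors. The mean of the second is
\begin{equation}\label{eq:gap}
\mp\sum_l\mathbb{E}\left[\frac\chi Q\int\frac{\beta_l\gamma_l}{\pi_*^2-\beta_l^2/Q^2}\,dw\right]=\mp\kappa^2\delta^2\big\{\mathbb{E}(\chi/Q)+O(\delta^2)\big\}\sum_l\int\varphi_l^2\,dw,
\end{equation}
since $\pi_*(1/2\mid w)=1$. The two prior means thus differ by an amount $\asymp\delta^2$. Each cube has fixed mass, so its contribution to the target varies over a range of length $O(\delta^{s+1})$. The prior standard deviations are therefore $O(\delta^{1+s/2})=o(\delta^2)$.

\paragraph{Distance between the mixtures.} If $r=0$, then $q\equiv1$, and we let region $l$ consist of the observations in cube $l$ with $|a-1/2|\le\delta$. If $r>0$, region $l$ consists of all observations in cube $l$. In both cases, neither the probabilities of the regions nor the law outside them depends on the parameters. Given the region to which each observation belongs, both mixtures are products over regions.

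Consider a region containing $k$ observations, and drop the index $l$. Relative to $P_*$ conditioned on the region, the two mixture densities are
\[p_\pm=\mathbb{E}\Big[(1\pm uv\chi)\prod_{i=1}^k\{q(w_i)+v\tilde\beta(o_i)+u\tilde\gamma(o_i)\}\Big]\ge4^{-k}.\]
Expand the product into $3^k$ terms. A term contributes to $p_+-p_-$ only if it contains at least one $\tilde\beta$, at least one $\tilde\gamma$ and at least $r$ factors $q$. With $\|\cdot\|$ the $L_2$ norm under $P_*$ conditioned on the region, it follows that
\[\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le C^k\|\tilde\beta\|^2\|\tilde\gamma\|^2\,1\{k\ge r+2\}.\]
Let $\nu$ be the largest expected number of observations in a region. A given region contains $k$ observations with probability at most $\nu^k/k!$. Squared Hellinger distance is subadditive over products. So, if $\nu\le1$, the squared Hellinger distance between the two mixtures is
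\begin{equation}\label{eq:hell}
\lesssim\delta^{-s}\nu^{r+2}\max_l\|\tilde\beta_l\|^2\|\tilde\gamma_l\|^2 .
\end{equation}

For $s\in\{6,7\}$, take $r=0$. Then $\nu\asymp n\delta^{s+1}$, $\|\tilde\gamma_l\|^2\lesssim\delta^2$ and $\|\tilde\beta_l\|^2\lesssim\delta^3$, so \eqref{eq:hell} is $\lesssim n^2\delta^{s+7}$. If $\delta\sim c'n^{-2/(s+7)}$, then $\nu\to0$, and the bound can be made as small as we wish by the choice of $c'$.

For $s\ge8$, take $\delta\sim n^{-(1+\eta)/s}$ and $r>1/\eta$. Then $\nu\sim n^{-\eta}$, and \eqref{eq:hell} is $\lesssim n^{1+\eta-\eta(r+2)}\to0$.

\paragraph{Conclusion.} In both cases the total variation distance between the mixtures can be made at most $(1-2\alpha)/2$. Under each mixture, $[L(1/2),U(1/2)]$ contains a point within $o(\delta^2)$ of the corresponding prior mean with probability at least $1-\alpha-o(1)$. Under the first mixture it therefore contains such a point for both means with probability at least $(1-2\alpha)/2-o(1)$. Its expected length is thus $\gtrsim\delta^2$ under some law in $\s{P}_s$. Finally, $P(A\le1/2)=1/2+O(\delta)$ under all these laws, so the level $1/2$ is included in the definition of the width. \qed

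\subsection*{Proof of Theorem~\ref{thm:need}}

We use the family \eqref{eq:family} with $q\equiv1$, with independent uniform signs $u_l=v_l$, and with cubes in the first $d$ coordinates. We compare the resulting mixture with the base law itself. The regions are those used above for $r=0$, so $\nu\asymp n\delta^{d+1}$.

By \eqref{eq:lr}, the mixture density in a region with $k$ observations is $\mathbb{E}\prod_i\{1+u\phi(o_i)\}$, where $\phi:=\tilde\beta+\tilde\gamma$. Every non-constant term of its expansion has at least two factors $\phi$. As in \eqref{eq:hell}, if $\nu\le1$, the squared Hellinger distance from the base law of the sample is
\begin{equation}\label{eq:hell2}
\lesssim\delta^{-d}\nu^2\max_l\|\phi_l\|^4\asymp n^2\delta^{d+2}\max_l\|\phi_l\|^4 .
\end{equation}
As in \eqref{eq:gap}, the prior mean of $\theta(1/2)$ lies below its base value by $\sum_l\int\beta_l\gamma_l/(1-\beta_l^2)\,dw$, with the integrands evaluated at $a=1/2$. Its prior standard deviation is $O(\delta^{1+d/2})$.

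For part (a), take the base law $P_{*,1}$ and $d=p$. By the derivative bounds above, the perturbed laws satisfy (B1)--(B3) with $\s{S}=\{1,\dots,p\}$, and $\mu$ is increasing in $a$. The shift in the target is $\asymp\delta^2$, and \eqref{eq:hell2} is $\lesssim n^2\delta^{p+6}$. Take $\delta\sim c'n^{-2/(p+6)}$.

For part (b), take the base law $P_{*,s}$ and $d=s$, and replace $\beta_l$ by $\gamma_l/\delta$. Then $\pi-\pi_*=O(\kappa)$, and its derivatives are $O(\kappa/\delta)$. All first derivatives of $\mu-\mu_*$ are still $O(\kappa)$, so (A1) and (B1) hold. The shift in the target is $\asymp\delta$, and \eqref{eq:hell2} is $\lesssim n^2\delta^{s+2}$. Take $\delta\sim c'n^{-2/(s+2)}$.

In both parts $\nu\to0$, and the total variation distance is at most $(1-2\alpha)/2$ for small $c'$. Under the base law, the interval then contains both the base value and a point near the prior mean with probability at least $(1-2\alpha)/2-o(1)$. Its expected length is therefore at least a constant multiple of the shift. \qed

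\end{document}
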